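\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ut}{\underline{\tau}}

\title{A Short Proof of the Profit Crossing\\ for Prejudiced Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm holding the records of a prejudiced decision-maker can train an algorithm to predict either the qualification of those who were hired or the hiring decision itself. The main theorem of \citet{jin} states that the first algorithm is more profitable below a unique level of prejudice and the second above it. We give a short proof that constructs this level, by finding an applicant whom both algorithms place exactly at the margin. The proof uses no derivatives, no limits at extreme prejudice, and no continuity of profits. It needs only weak forms of two regularity conditions that the original proof uses tacitly, and examples show that the theorem is false if either is omitted.

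\medskip\noindent\textit{Keywords: selective labels, bias reversal, single crossing, quantiles}
\end{abstract}

\section{Introduction}

Hiring algorithms learn from records that people have made, and those people may have been prejudiced. The effect of their prejudice depends on what the algorithm is asked to predict. One algorithm, $s_1$, predicts qualification among past hires. A more prejudiced decision-maker hires only the stronger members of a disadvantaged group, so $s_1$ comes to rate the group more highly. Another algorithm, $s_2$, predicts the past decision and comes to rate the group less highly. These effects are known as ``bias reversal'' and ``bias in, bias out.'' \citet{jin} asks which algorithm earns a firm more, and answers in Theorem 3.11 and Corollary 3.12 of that paper. Informally, the answer is the following.

\begin{theorem}[Theorem \ref{thm:main}]
The profits of the two algorithms cross exactly once as prejudice grows. Algorithm $s_1$ earns strictly more before the crossing, and $s_2$ earns strictly more after it.
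\end{theorem}

The original proof, the only one we know of, studies the two profit curves. It establishes continuity of the scores, computes their limits at both extremes of prejudice, and differentiates each profit almost everywhere. It then compares the profits at both extremes and at the peak of the second curve.

We construct the crossing instead. The firm hires when a score exceeds a fixed number $\beta$. Given an applicant, set prejudice so that the human accepts the top fraction $\beta$ of those with the same recorded signal. Then $s_2=\beta$, and $s_1$ is the mean qualification of that top fraction. Now choose the applicant for whom this mean is also $\beta$. At the resulting level of prejudice the two algorithms have the same cutoff, so they tie. When prejudice changes, the cutoffs move to opposite sides of this applicant, and the stricter algorithm earns more.

The hypotheses need a word of explanation. Besides its three numbered assumptions, Jin's proof uses a restriction on the dependence between the human's two signals and a condition on the range of the recorded signal. Neither follows from the numbered assumptions, and under those assumptions alone the theorem is false. We therefore state both conditions, in weaker form. Proposition \ref{prop:cover} confirms that our proof applies to every model in which the statements that Jin's proof relies on are true. We do not need Jin's further hypothesis that hiring everyone is unprofitable.

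The model combines taste-based discrimination \citep{becker} with a screening problem in the style of \citet{cl}, and its data have the selective labels of \citet{slp}. The response of the two scores to prejudice is due to \citet{rr}; we reprove the part we use. From \citet{jin} we take the model and the expression for profit as an integral above a cutoff. The proof of Lemma B.4 there already notes that profits agree when the cutoffs agree, and Proposition 2.4 there equalizes the two scores of a fixed applicant. Our remaining tools are standard: the conditional quantile transform \citep{rosenblatt}, positive regression dependence \citep{lehmann}, and the average of upper quantiles known as expected shortfall \citep{at}. Our contribution is the direct construction of the common marginal applicant, which replaces the analysis of the profit curves.

Section \ref{sec:model} sets out the model and describes the two scores. Section \ref{sec:profits} compares profits. Section \ref{sec:examples} shows what fails when a hypothesis is dropped, and Section \ref{sec:closing} concludes. The whole proof consists of Lemmas \ref{lem:scores} and \ref{lem:profit} and Appendix B, and it relies on no result of the papers above.

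\section{The Two-Stage Model}\label{sec:model}

A human decision-maker screens one set of applicants, and a firm then uses the records to screen another. As in Jin's proofs, both sets are drawn from the same population.

\subsection{Environment and Signals}

An applicant has a qualification $Q\in\{0,1\}$, with $\pi:=\P(Q=1)\in(0,1)$, and two signals. The human sees both signals, but only $\Theta$ is recorded and $\Gamma$ is not. The pair $(\Theta,\Gamma)$ ranges over a product of open intervals, with density $h_q$ given $Q=1$ and $h_u$ given $Q=0$. The signal $\Theta$ has a positive density $f$ on its interval $(a,b)$, whose endpoints may be infinite.\footnote{Positivity is also used in the proofs of Jin's Propositions 3.4 and 3.5, which divide by $f$.}

\begin{assumption}[Jin's Assumption 2.1]\label{as:mlrp}
The likelihood ratio $h_q/h_u$ is continuous and strictly increasing in each signal.
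\end{assumption}

The human gains $x_q>0$ from a qualified hire and loses $x_u>0$ from an unqualified one. The corresponding amounts for the firm are $v_q,v_u>0$. A rejection pays zero. Put
\[
\beta:=\frac{v_u}{v_q+v_u},\qquad \phi(\theta):=\P(Q=1\mid\Theta=\theta).
\]
For a rank $r\in(0,1)$, let $\gamma_r(\theta):=\min\{\gamma:\P(\Gamma\le\gamma\mid\Theta=\theta)\ge r\}$ be the conditional $r$-quantile of $\Gamma$. The two tacit conditions take the following form.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}[(a)]
\item For each $r$, the quantile $\gamma_r(\theta)$ is continuous and nondecreasing in $\theta$.
\item $\inf\phi<\beta^2$ and $\sup\phi>\beta$.
\end{enumerate}
\end{assumption}

The proof of Jin's Lemma 3.2 holds the law of $\Gamma$ fixed as $\theta$ varies; part (a) also allows it to shift upward. The proof of Jin's Proposition 3.5 takes $\inf\phi=0$ and $\sup\phi=1$, which is stronger than part (b).

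\subsection{First Stage: The Human's Rule}

The human's posterior probability that $Q=1$ is $K:=\kappa(\Theta,\Gamma)$, where
\[
\kappa:=\frac{\pi h_q}{\pi h_q+(1-\pi)h_u}.
\]
By Assumption \ref{as:mlrp}, $\kappa$ is continuous, is strictly increasing in each argument, and takes values in $(0,1)$. A human with prejudice $\tau\in(-x_u,x_q)$ hires when $Kx_q-(1-K)x_u>\tau$, that is, when
\[
K>c,\qquad c:=\frac{x_u+\tau}{x_u+x_q}\in(0,1).
\]
Since $c$ is an increasing affine function of $\tau$, we measure prejudice by $c$.

Let $k(\theta,r):=\kappa(\theta,\gamma_r(\theta))$. Given $\Theta=\theta$, the posterior $K$ is distributed as $k(\theta,R)$ with $R$ uniform on $(0,1)$. The quantile function of a law with a density is strictly increasing and left-continuous, so $k$ has these properties in $r$. By Assumption \ref{as:reg}(a),
\begin{equation}\tag{M}\label{eq:M}
k(\theta,r)\text{ is continuous and strictly increasing in }\theta\text{ for each }r.
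\end{equation}
This is our only use of part (a).

\subsection{Second Stage: The Two Scores}

The firm scores an applicant by one of
\[
s_1(\theta,c):=\E[Q\mid\Theta=\theta,\,K>c],\qquad s_2(\theta,c):=\P(K>c\mid\Theta=\theta).
\]
As in \citet{jin}, we take $s_2>0$ so that $s_1$ is defined. The firm hires when its score $s$ satisfies $sv_q-(1-s)v_u>0$, that is, when $s>\beta$.

Among the applicants with signal $\theta$, consider the fraction $\beta$ with the highest posteriors. Their threshold posterior and their mean posterior are
\[
\rho(\theta):=k(\theta,1-\beta),\qquad \psi(\theta):=\frac1\beta\int_{1-\beta}^1k(\theta,r)\,dr.
\]

\begin{lemma}\label{lem:scores}\leavevmode
\begin{enumerate}[(i)]
\item The functions $\phi,\rho,\psi$ are continuous and strictly increasing, and $\phi<\psi<\phi/\beta$.
\item $s_1(\theta,c)$ is nondecreasing in $c$, is at least $\phi(\theta)$, and equals $\psi(\theta)$ at $c=\rho(\theta)$.
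\item $s_2(\theta,c)>\beta$ if and only if $\rho(\theta)>c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deferred to Appendix A.
\end{proof}

The next statement is not used in proving the theorem. It shows that we lose no generality relative to Jin's argument.

\begin{proposition}\label{prop:cover}
In place of Assumption \ref{as:reg}, suppose that $\phi$ is continuous with infimum $0$ and supremum $1$, and that $s_2$ is strictly decreasing in $c$ and strictly increasing in $\theta$. Then \eqref{eq:M} and Assumption \ref{as:reg}(b) hold.
\end{proposition}

\begin{proof}
Deferred to Appendix A.
\end{proof}

Jin asserts and uses all of these properties; see Section 2.1, the proof of Proposition 3.5, Theorem 2.2, and Lemma 3.2 of that paper.

\section{Profits}\label{sec:profits}

\begin{defn}[Expected Profit]
The expected profit of algorithm $j\in\{1,2\}$ is
\[
\Pi_j(c):=\E\bigl[(Qv_q-(1-Q)v_u)\,\mathbf{1}\{s_j(\Theta,c)>\beta\}\bigr].
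\]
\end{defn}

By the strong law of large numbers, this is the long-run average profit from independent applicants.

\begin{assumption}[Jin's Assumption 3.3]\label{as:s1}
For each $c$, the score $s_1(\theta,c)$ is strictly increasing in $\theta$.
\end{assumption}

By this assumption and Lemma \ref{lem:scores}, each algorithm hires above a cutoff and rejects below it. Write $\theta_j(c):=\inf\{\theta:s_j(\theta,c)>\beta\}\in[a,b]$ for the cutoff, with $\inf\emptyset:=b$. By Lemma \ref{lem:scores}(i) and Assumption \ref{as:reg}(b), a unique $\theta^*\in(a,b)$ satisfies $\phi(\theta^*)=\beta$. In terms of cutoffs, Lemma \ref{lem:scores} says that
\begin{gather}
\theta_1(c)\text{ is nonincreasing in }c\text{ and at most }\theta^*,\label{eq:cut1}\\
\theta_2(c)-t\text{ has the sign of }c-\rho(t),\text{ for every }t\in(a,b).\label{eq:cut2}
\end{gather}

\begin{lemma}\label{lem:profit}
We have $\Pi_j(c)=V(\theta_j(c))$, where
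\[
V(t):=(v_q+v_u)\int_t^b(\phi(\theta)-\beta)f(\theta)\,d\theta.
\]
The function $V$ is strictly increasing on $[a,\theta^*]$, and $c_0:=\rho(\theta^*)$ is the unique maximizer of $\Pi_2$.
\end{lemma}

\begin{proof}
The formula follows by conditioning on $\Theta$. The integrand is negative below $\theta^*$ and positive above it, so $V$ rises strictly up to $\theta^*$ and falls strictly afterward. By \eqref{eq:cut2}, $\theta_2(c)=\theta^*$ exactly when $c=c_0$.
\end{proof}

Thus $c_0$ is the level of prejudice that Jin calls $\tau_0$. Jin's last assumption concerns prejudice beyond it.

\begin{assumption}[Jin's Assumption 3.9]\label{as:band}
For $c>c_0$, we have $\E[Q\mid\theta_1(c)<\Theta<\theta_2(c)]<\beta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mlrp}, \ref{as:reg}, \ref{as:s1} and \ref{as:band} hold, where \ref{as:reg}(a) may be weakened to \eqref{eq:M}. Then a unique $\hat\theta\in(a,b)$ satisfies $\psi(\hat\theta)=\beta$. Put
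\[
\ut:=(x_u+x_q)\rho(\hat\theta)-x_u\in(-x_u,x_q).
\]
Then $\Pi_1>\Pi_2$ for $\tau<\ut$, $\Pi_1=\Pi_2$ for $\tau=\ut$, and $\Pi_1<\Pi_2$ for $\tau>\ut$.
\end{theorem}

\begin{proof}
Deferred to Appendix B.
\end{proof}

This gives the conclusions of both Theorem 3.11 and Corollary 3.12 of \citet{jin}. Their hypothesis $v_u(1-\pi)>v_q\pi$, which reads $\pi<\beta$, is not needed.

\begin{remark}
If $\pi<\beta$, Assumption \ref{as:band} needs checking only for $c<\beta$. Indeed $s_1=\E[K\mid\Theta=\theta,K>c]>c$, so $s_1$ hires everyone when $c\ge\beta$. The conditional mean in the assumption is then $\E[\phi(\Theta)\mid\Theta<\theta_2(c)]\le\pi$.
\end{remark}

\section{Examples}\label{sec:examples}

We show that none of Assumptions \ref{as:reg}(b), \ref{as:reg}(a) and \ref{as:band} can be omitted. Each example has $\pi<\beta$ and satisfies every assumption except the one named. In each we specify the law of $(\Theta,\Gamma)$ and a continuous, strictly increasing $\kappa$, and draw $Q=1$ with probability $\kappa(\Theta,\Gamma)$. Then $h_q/h_u$ is proportional to $\kappa/(1-\kappa)$, so Assumption \ref{as:mlrp} holds.

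All three examples use the \emph{power family}, in which $\Theta>0$, the signal $\Gamma$ is uniform on $(0,1)$ and independent of $\Theta$, and $\kappa(\theta,\gamma)=\gamma^{1/\theta}$. Here Assumption \ref{as:reg}(a) holds, and
\[
\phi(\theta)=\frac{\theta}{1+\theta},\qquad \rho(\theta)=(1-\beta)^{1/\theta},\qquad s_1(\theta,c)=\frac{\theta}{1+\theta}\cdot\frac{1-c^{\theta+1}}{1-c^{\theta}}.
\]
The score $s_1$ is the mean of a variable $Z$ with density proportional to $z^{\theta-1}$ on $(c,1)$. Its derivative in $\theta$ is $\operatorname{Cov}(Z,\log Z)>0$, so Assumption \ref{as:s1} holds as well.

\begin{example}[An interval of ties without Assumption \ref{as:reg}(b)]
Take the power family with $\beta=1/2$ and $\Theta$ uniform on $(1/2,3/2)$. Strict concavity of $\phi$ gives $\pi<\phi(1)=\beta$. We have $\theta^*=1$ and $c_0=\beta$, so Assumption \ref{as:band} holds by the remark above. For every $c\in[4/25,1/4]$ and every $\theta>1/2$,
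\[
\rho(\theta)>\frac14\ge c,\qquad s_1(\theta,c)>\frac{1+\sqrt c+c}{3}\ge\frac{13}{25}>\beta.
\]
Both algorithms therefore hire everyone, and profits are equal on this whole interval.
\end{example}

\begin{example}[No tie without Assumption \ref{as:reg}(a)]
Let $\beta=2/3$. Let $\Theta$ be uniform on $(0,4)$ and $R$ uniform on $(0,1)$, independently. By an independent coin toss, put $K=R/2$ with probability $1/3$ and $K=(1+R^{1/\Theta})/2$ otherwise. Set $\Gamma=\log\frac{K}{1-K}-\Theta$ and $\kappa(\theta,\gamma)=1/(1+e^{-\theta-\gamma})$, so that $K=\kappa(\Theta,\Gamma)$. Then
\[
\phi(\theta)=\frac5{12}+\frac{\theta}{3(1+\theta)}
\]
is concave with range $(5/12,41/60)$, and $\theta^*=3$. Hence Assumption \ref{as:reg}(b) holds and $\pi\le\phi(2)<\beta$. Assumption \ref{as:s1} follows from the power family when $c\ge1/2$. When $c<1/2$, it holds because $s_1$ averages a constant and the increasing function $s_1(\theta,1/2)$ with positive weights that do not depend on $\theta$.

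Since $s_1(1/2,1/2)=\beta$, we have $\theta_1(1/2)=1/2$. For $c<1/2$, algorithm $s_2$ hires everyone while $1/2\le\theta_1\le\theta^*$, so $\Pi_1>\Pi_2$. For $c\ge1/2$, algorithm $s_2$ hires nobody while $\theta_1\le1/2$. Concavity then gives $\E[Q\mid\Theta>\theta_1]\le\phi(9/4)<\beta$, so $\Pi_1<0=\Pi_2$. The maximizers of $\Pi_2$ form the interval $[1/2,1)$, and the last estimate verifies Assumption \ref{as:band} with any of them as $c_0$. Yet profits are never equal.
\end{example}

Jin raises the possibility that Assumption \ref{as:band} holds automatically. The last example shows that it does not.

\begin{example}[Three reversals without Assumption \ref{as:band}]
Take the power family with $\beta=9/10$. Let $\Theta$ be standard exponential with probability $\varepsilon>0$, and otherwise uniform on $(0,1)\cup(9,10)$. Then $\phi$ has range $(0,1)$, $\theta^*=9$, and $\pi<3/4$ for small $\varepsilon$. Since $(4/5)^{10}>1/10$, we have $c_0=\rho(9)<\rho(10)<4/5$.

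At $c=4/5$ we thus have $\theta_2>10$, while $\theta_1=1$ because $s_1(1,c)=(1+c)/2$. As $\varepsilon\to0$, the mean $\E[Q\mid\theta_1<\Theta<\theta_2]$ tends to $\int_9^{10}\phi(\theta)\,d\theta>\beta$. So for small $\varepsilon$, Assumption \ref{as:band} fails and $\Pi_1>\Pi_2$ at $c=4/5$.

The comparison for $c\le c_0$ in Appendix B does not use that assumption. It gives $\Pi_1>\Pi_2$ for small $c$ and $\Pi_1<\Pi_2$ at $c_0$. Finally, at $c=9/10$ algorithm $s_1$ hires everyone and $\theta_2>\theta^*$, so $\Pi_1<0\le\Pi_2$. The ranking therefore reverses at least three times.
\end{example}

\section{Closing Remarks}\label{sec:closing}

The two profits cross where the two algorithms share a marginal applicant. That applicant is found from the single equation $\int_{1-\beta}^1k(\hat\theta,r)\,dr=\beta^2$, which involves only the firm's threshold and the law of the human's posterior given the recorded signal. With that conditional law held fixed, a change in the distribution of the recorded signal does not move $\ut$. It can only affect whether further crossings occur beyond $c_0$, and these are exactly what Assumption \ref{as:band} excludes.

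\section*{Appendix}

\subsection*{Appendix A: Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:scores}]
Since $K=\E[Q\mid\Theta,\Gamma]$, we may replace $Q$ by $K$ in the conditional means $\phi$ and $s_1$. In particular $\phi(\theta)=\int_0^1k(\theta,r)\,dr$. Continuity and strict monotonicity in (i) now follow from \eqref{eq:M} and bounded convergence. The inequalities hold because $k$ is positive and strictly increasing in $r$.

The accepted ranks $\{r:k(\theta,r)>c\}$ form an interval with right endpoint $1$. The score $s_2$ is its length, and $s_1$ is the average of the increasing function $k(\theta,\cdot)$ over it. The interval lies in $(0,1)$, shrinks as $c$ grows, and equals $(1-\beta,1)$ at $c=\rho(\theta)$. This gives (ii). By left-continuity the interval is open, so its length exceeds $\beta$ exactly when it contains $1-\beta$. This gives (iii).
\end{proof}

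\begin{proof}[Proof of Proposition \ref{prop:cover}]
Assumption \ref{as:reg}(b) is immediate. Given $\Theta=\theta$, the posterior $K$ has no atoms, so $s_2(\theta,\cdot)$ is a continuous decreasing bijection of $(0,1)$. As $k(\theta,r)$ is the solution $c$ of $s_2(\theta,c)=1-r$, it is continuous in $r$ and strictly increasing in $\theta$. Hence $\theta_n\to\theta$ implies
\[
\int_0^1|k(\theta_n,r)-k(\theta,r)|\,dr=|\phi(\theta_n)-\phi(\theta)|\to0.
\]
Suppose that, for some $r$ and some $\varepsilon>0$, we had $k(\theta_n,r)\ge k(\theta,r)+\varepsilon$ for infinitely many $n$. Since $k(\theta_n,\cdot)$ is increasing and $k(\theta,\cdot)$ is continuous, a gap of $\varepsilon/2$ would persist on a fixed interval to the right of $r$, contradicting the display. A gap of the opposite sign would likewise persist to the left of $r$. So $k(\theta_n,r)\to k(\theta,r)$, and \eqref{eq:M} holds.
\end{proof}

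\subsection*{Appendix B: Proof for Section \ref{sec:profits}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:scores}(i) and Assumption \ref{as:reg}(b), $\psi$ is continuous and strictly increasing, and
\[
\inf\psi\le(\inf\phi)/\beta<\beta=\phi(\theta^*)<\psi(\theta^*).
\]
So $\psi(\hat\theta)=\beta$ has a unique solution, and $\hat\theta<\theta^*$. Put $\hat c:=\rho(\hat\theta)<c_0$, the value of $c$ that corresponds to $\ut$. By Lemma \ref{lem:scores}(ii), $s_1(\hat\theta,\hat c)=\psi(\hat\theta)=\beta$, so $\theta_1(\hat c)=\hat\theta$ by Assumption \ref{as:s1}. Now \eqref{eq:cut1} and \eqref{eq:cut2} give
\[
\begin{array}{ll}
\theta_2<\hat\theta\le\theta_1\le\theta^* &\quad\text{if } c<\hat c,\\[3pt]
\theta_1=\hat\theta=\theta_2 &\quad\text{if } c=\hat c,\\[3pt]
\theta_1\le\hat\theta<\theta_2\le\theta^* &\quad\text{if } \hat c<c\le c_0.
\end{array}
\]
Since $\Pi_j=V(\theta_j)$ and $V$ is strictly increasing on $[a,\theta^*]$, the three lines yield $\Pi_1>\Pi_2$, $\Pi_1=\Pi_2$ and $\Pi_1<\Pi_2$, respectively. If $c>c_0$, we still have $\theta_1\le\hat\theta<\theta_2$, and Assumption \ref{as:band} gives
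\[
\Pi_1-\Pi_2=(v_q+v_u)\,\P(\theta_1<\Theta<\theta_2)\,\bigl(\E[Q\mid\theta_1<\Theta<\theta_2]-\beta\bigr)<0.\qedhere
\]
\end{proof}

\end{document}
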